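\documentclass[11pt,reqno]{amsart}
\usepackage{a4wide}
\usepackage[english]{babel}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\delx}{\partial_x}
\newcommand{\dell}{\partial_\ell}
\newcommand{\lo}{\underline{\lambda}}
\newcommand{\hi}{\overline{\lambda}}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\allowdisplaybreaks

\begin{document}

\title[L{\o}kka-Zervos dichotomy with costly dividend changes]{The L{\o}kka-Zervos dichotomy when changing the dividend rate is costly}
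\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We solve the Brownian dividend problem with optional capital injections and a penalty at ruin when changes of the dividend rate carry a proportional cost $\kappa$. In this two-dimensional singular control problem, the optimal rate is held constant between a cut curve and a raise curve. Above a dividend floor, both curves come from one scalar differential equation, and the cost of injections and the penalty only translate them. No bound is imposed on the rate, yet the raise curve is asymptotically affine, with an explicit slope. The L{\o}kka-Zervos dichotomy becomes a trichotomy: in a range of parameters that we determine exactly, the firm is rescued only after its surplus has reached a milestone, at which the dividend rate jumps. Finally, a small cost $\kappa$ is equivalent to a dividend tax asymptotic to $c_*\sqrt{q\kappa}$, where $q$ is the discount rate and $c_*$ is an absolute constant.
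\end{abstract}

\maketitle

\section{Introduction}

In this paper, we solve the problem of \cite{LZ08}, i.e., the maximization of dividends net of optional capital injections in a Brownian risk model, for a firm that must pay to change its dividend rate. Our starting point is \cite{MFRS26}, where the rate is capped by an affine function $Kx+S$ of the surplus and a penalty is due at ruin. A stated purpose of such caps is to obtain optimal dividends that are stable. However, a cap restricts the size of the rate and not its movements: if the optimal threshold $b$ is positive, then the optimal rate switches infinitely often between $0$ and about $Kb+S$ as soon as the surplus reaches $b$. We remove the cap and charge for the movements. The current rate then becomes a second state variable. We ask what optimal stable dividends look like, what stability costs, and whether it is still optimal to inject either always or never.

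\subsection{Related literature}

The problem without injections and the problem with mandatory injections were solved, for singular dividends, in \cite{SLG84}. The dichotomy of \cite{LZ08} says that one of these two solutions remains optimal when injections are optional. Following the mean-reverting strategies of \cite{AW12}, surplus-dependent caps on the rate were studied in \cite{RS21} and \cite{LR24}. Under such caps, the dichotomy was proved in \cite{RRS23} and, for general diffusions, in \cite{GMRR26}. From \cite{MFRS26} we borrow the idea of treating the penalty as a parameter dual to the cost of injections, so that the two subproblems share one representation. All these problems are one-dimensional.

Stability has also been sought through quadratic criteria, see \cite{AFS22}, and by forbidding or limiting dividend cuts, see \cite{ABY19}, \cite{AAM22,AAM23} and \cite{GX24,GX26}. We use two ideas from the latter works: the description of a free boundary by a differential equation in the rate, as in \cite{AAM22}, and the study of the derivative of the value with respect to the rate, as in \cite{GX24}.

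Proportional adjustment costs are familiar in reversible investment, see \cite{MZ07}, and in consumption problems, see \cite{CJK22} and \cite{HJO26}. There, possibly after passing to a dual problem, the underlying diffusion is not affected by the control, so the free boundaries can be found one level at a time. Here the adjusted quantity is the drift of the surplus and the levels are coupled. Costly switching between two drifts, with an exit-time criterion, is treated in \cite{DV14}. We know of no earlier solution of the present problem, or of either of its two subproblems.

\subsection{Contributions}

With a proportional cost on changes of the dividend rate, we are able to:
\begin{itemize}
\item solve both subproblems, with optimal rates that are continuous after time zero, of finite variation and locally constant at almost every time (see Theorem~\ref{thm:sub});
\item obtain an affine dividend rule, for large surpluses, as a conclusion rather than as a constraint (see Corollary~\ref{cor:affine});
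\item solve the main problem for every initial state, determine exactly when the dichotomy holds, and give an optimal strategy when it fails (see Theorem~\ref{thm:main});
\item express the price of stability as an equivalent tax on dividends, and prove a square-root law for it with a constant that does not depend on the model (see Theorem~\ref{thm:tax}).
\end{itemize}

\subsection{Formulation of the main optimization problem}

Let $B$ be a standard Brownian motion on a filtered probability space satisfying the usual conditions, and let $\mu,\sigma>0$. Fix an initial surplus $x\geq0$ and an initial rate $\ell\geq0$. A strategy is a pair $\pi=(\ell^\pi,G^\pi)$ of adapted c\`adl\`ag processes. The rate $\ell^\pi$ is nonnegative and of locally finite variation, with $\ell^\pi_{0-}=\ell$ and minimal decomposition $\ell^\pi=\ell+\ell^{\pi,\uparrow}-\ell^{\pi,\downarrow}$. The injection process $G^\pi$ is nondecreasing, with $G^\pi_{0-}=0$. The surplus and the ruin time are
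\[
X^\pi_t=x+\mu t+\sigma B_t-\int_0^t\ell^\pi_{t'}\,\diff t'+G^\pi_t,\qquad \tau^\pi=\inf\{t\geq0\mid X^\pi_t<0\}.
\]
The problem parameters are a discount rate $q>0$, a cost of injections $\beta>1$, a penalty $P\geq0$ and an adjustment cost $\kappa\in(0,1/q)$. The last restriction says that a unit raise costs less than a unit perpetuity is worth. The performance function is
\begin{equation}\label{J}
J(x,\ell;\pi)=\E\left[\int_0^{\tau^\pi}\e^{-qt}\ell^\pi_t\,\diff t-\int_{[0,\tau^\pi]}\e^{-qt}\left(\beta\,\diff G^\pi_t+\kappa\,\diff\ell^{\pi,\uparrow}_t\right)-P\e^{-q\tau^\pi}\right].
\end{equation}
Let $\Pi$ be the set of strategies for which the second integral has a finite mean; the first one then has a finite mean too. We want to compute $V(x,\ell)=\sup_{\pi\in\Pi}J(x,\ell;\pi)$ and to find an optimal strategy.

\begin{remark}\label{rem:cuts}
Costly cuts are included. Suppose raises cost $\kappa_\uparrow$ and cuts cost $\kappa_\downarrow$ per unit, the fall of the rate to zero at ruin being counted as a cut. Integration by parts gives
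\[
\int_{[0,\tau]}\e^{-qt}\diff\ell^\downarrow_t+\e^{-q\tau}\ell_\tau=\ell+\int_{[0,\tau]}\e^{-qt}\diff\ell^\uparrow_t-q\int_0^\tau\e^{-qt}\ell_t\,\diff t .
\]
So the performance is $(1+q\kappa_\downarrow)J-\kappa_\downarrow\ell$, where $J$ is given by~\eqref{J} with $(\kappa,\beta,P)$ replaced by $(\kappa_\uparrow+\kappa_\downarrow,\beta,P)/(1+q\kappa_\downarrow)$. Our results apply whenever $\kappa_\uparrow+\kappa_\downarrow>0$, $q\kappa_\uparrow<1$ and $\beta>1+q\kappa_\downarrow$.
\end{remark}

In short, the solution is the following. There are critical values $P^*\leq P^{**}$ such that
\begin{itemize}
\item if $P\leq P^*$, then capital is never injected;
\item if $P\geq P^{**}$, then capital is injected whenever the surplus is at zero;
\item if $P^*<P<P^{**}$, then a firm with a low dividend rate is abandoned if its surplus hits zero before a certain milestone, and is always rescued afterwards.
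\end{itemize}

Section~\ref{sec:sub} solves the two subproblems and Section~\ref{sec:main} solves the main problem. Section~\ref{sec:sens} studies the dependence on $\kappa$, using a scaling limit proved in the appendix.

\section{The two subproblems}\label{sec:sub}

Let $\Pi_d=\{\pi\in\Pi\mid G^\pi\equiv0\}$ and $\Pi_c=\{\pi\in\Pi\mid X^\pi_t\geq0\text{ for all }t\}$, and let $V_d$ and $V_c$ be the suprema of $J$ over these sets. Put $s=\sigma^2/2$ and $\alpha=1-q\kappa\in(0,1)$, and define $\xi>0$ and $K>0$ by
\begin{equation}\label{xi}
(1+\xi)\e^{-\xi}=\alpha,\qquad K=q/\xi .
\end{equation}
Primes denote derivatives in $x$, and dots denote derivatives in $\ell$. Define
\[
\M f=\M_\ell f=qf-(\mu-\ell)f'-sf''.
\]
The kernel of $\M_\ell$ is spanned by $\e^{rx}$ and $\e^{-px}$, where $r=r(\ell)>0$ and $p=p(\ell)>0$ satisfy $srp=q$ and $s(r-p)=\ell-\mu$. We have $\dot p<0$, and $r\sim\ell/s$, $p\sim q/\ell$ as $\ell\to\infty$. Set $\Delta=r+p$ and $k(x)=(\e^{rx}-\e^{-px})/\Delta$, so that $k(0)=0$, $k'(0)=1$ and $k'>0$.

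\begin{lemma}\label{lem:mp}
Let $f$ be $\mathcal C^1$ and piecewise $\mathcal C^2$ on $[a,b]$.
\begin{enumerate}
\item If $\M f\geq0$ and $f(a),f(b)\geq0$, then $f\geq0$. If also $f\not\equiv0$, then $f>0$ on $(a,b)$, and $f'\neq0$ at any endpoint where $f$ vanishes.
\item If $\M f\leq0$ and $f(b)\geq0\geq f'(b)$, then $f\geq0\geq f'$.
\item If $\M f\leq0$ and $f(a),f'(a)\geq0$, then $f(x)\geq f'(a)k(x-a)$.
\end{enumerate}
If $\M f<0$ on $(a,b)$, the conclusions are strict on $[a,b)$ in (2) and on $(a,b]$ in (3).
\end{lemma}
\begin{proof}
The first statement is the maximum principle with Hopf's lemma. The others follow from
\[
f(x)=f(x_1)\frac{p\e^{r(x-x_1)}+r\e^{-p(x-x_1)}}{\Delta}+f'(x_1)k(x-x_1)-\frac1s\int_{x_1}^xk(x-t)\M f(t)\,\diff t,
\]
with $x_1=b$ and $x_1=a$, respectively.
\end{proof}

\subsection{Profiles and their continuation}

On an interval $(a,b)$ where the rate $\ell$ is left unchanged, we expect $v=V(\cdot,\ell)$ to solve $\M v=\ell$, and $w=\dell V(\cdot,\ell)$ to solve $\M w=1-v'$ with $0\leq w\leq\kappa$. The rate should be raised where $w$ reaches $\kappa$ and cut where $w$ reaches $0$. This suggests the following definition.

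Take $\ell\geq0$, numbers $a<b$, and a solution of $\M_\ell v=\ell$ on $\reals$, written as
\begin{equation}\label{vu}
v(x)=\frac\ell q+\frac{A_1}{r}\e^{rx}-\frac{A_2}{p}\e^{-px},\qquad u(x):=v'(x)=A_1\e^{rx}+A_2\e^{-px}.
\end{equation}
Let $w$ be the solution on $\reals$ of
\begin{equation}\label{w}
\M_\ell w=1-u,\qquad w(b)=\kappa,\qquad w'(b)=0 ,
\end{equation}
and note that $sw''(b)=u(b)-\alpha$. We call $(v,a,b)$ a \textit{profile at level $\ell$} if it is of one of three types:
\begin{itemize}
\item[(F)] $w(a)=w'(a)=0$;
\item[(C)] $a=0$, $u(0)=\beta$, $w'(0)=0$ and $w(0)\geq0$;
\item[(D)] $a=0$, $v(0)=-P$, $w(0)=0$ and $w'(0)\geq0$.
\end{itemize}
They correspond to a cut, an injection and ruin at the left endpoint. A profile is \textit{regular} if $A_1\geq0$, $A_2>0$ and $u(b)<\alpha$. Finally, let $y$ solve
\begin{equation}\label{y}
\M_\ell y=-2w',\qquad y(b)=0,
\end{equation}
with $y(a)=0$ for types (F) and (D), and $y'(a)=0$ for type (C).

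\begin{lemma}\label{lem:shape}
For a profile with $A_1\geq0$, $A_2>0$ and $u(b)\leq\alpha$, we have that:
\begin{enumerate}
\item $u$ is positive and strictly convex, and $w'>0$ on $(a,b)$;
\item for type (F), $w''(a)>0$, $u(a)>1$ and $u'(a)<0$;
\item if $u(b)=\alpha$, then $u'(b)>0$;
\item $y'(b)>0$; also, $y'(a)<0$ for types (F) and (D), and $y(a)<0$ for type (C).
\end{enumerate}
\end{lemma}
\begin{proof}
Positivity and convexity of $u$ are clear. Choose $x_1\in[a,b]$ with $u'<0$ on $(a,x_1)$ and $u'>0$ on $(x_1,b)$. The function $h=w'$ satisfies $\M h=-u'$, $h(a)\geq0$, $h(b)=0$ and $h'(b)\leq0$. Lemma~\ref{lem:mp}(2) gives $h>0$ on $[x_1,b)$, and then Lemma~\ref{lem:mp}(1) gives $h>0$ on $(a,x_1)$.

If $h(a)=0$, then $x_1>a$, so $u'(a)<0$ and $h'(a)>0$. For type (F), $u(a)=1+sh'(a)$, which proves (2). If $x_1=b$, then $h'(b)<0$, which proves (3).

Lastly, $\M y<0$ on $(a,b)$. For type (C), $y(a)\geq0$ would give $y(b)>0$ by Lemma~\ref{lem:mp}(3), so $y(a)<0$. The rest of (4) is Lemma~\ref{lem:mp}(1) applied to $-y$.
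\end{proof}

Profiles of type (F) can be translated, and they are explicit in terms of their width $d=b-a$.

\begin{lemma}\label{lem:width}
For each $\ell\geq0$ and $d>0$, there is exactly one profile of type (F) on $[0,d]$. It is given by
\begin{equation}\label{system}
A_1d+A_2\frac{1-\e^{-\Delta d}}{\Delta}=\frac{1-\alpha\e^{-rd}}{r},\qquad
A_1\frac{\e^{\Delta d}-1}{\Delta}+A_2d=\frac{\alpha\e^{pd}-1}{p}.
\end{equation}
For each $\ell$, it is regular for at least one $d$. Whenever it is regular,
\begin{equation}\label{bounds}
A_1<\alpha\e^{-rd},\qquad 1-A_1<A_2\leq\bar A:=\frac{\Delta}{r(1-\e^{-\Delta\xi/p})},\qquad
\frac{\alpha r}{\Delta\bar A}\leq(1+pd)\e^{-pd}<\alpha .
\end{equation}
\end{lemma}
\begin{proof}
Multiply $\M(1/q-w)=u$ by $\e^{-rx}$ and by $\e^{px}$, which span the kernel of the adjoint of $\M$, and integrate by parts over $[0,d]$. This shows that $w(0)=w'(0)=0$ is equivalent to~\eqref{system}. The determinant of this system is $d^2-4\Delta^{-2}\sinh^2(\Delta d/2)\neq0$.

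Set $A_1=0$. Each equation then gives a value of $A_2$. The first is positive, and the second minus the first goes from $-\infty$ to $+\infty$ as $d$ runs over $(0,\infty)$. At a zero of this difference we have $u'<0$, so Lemma~\ref{lem:mp}(1) applied to $w'$ gives $w''(d)<0$. This profile is regular.

For a regular profile, $u(d)<\alpha$ and $u(0)>1$ give the first two inequalities. The second equation in~\eqref{system} then gives $\alpha\e^{pd}>1+pd$, that is, $pd>\xi$. Hence the first equation gives $A_2\leq\bar A$. Returning to the second one, $\alpha\e^{pd}-1\leq(p/\Delta)\alpha\e^{pd}+\bar Apd$, which yields the remaining inequality since $\bar A\geq1$.
\end{proof}

In particular, for bounded $\ell$, the widths of regular profiles of type (F) stay in a compact subset of $(0,\infty)$. The next result is the core of the construction: regularity is never lost when the rate decreases.

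\begin{proposition}\label{prop:cont}
A regular profile at level $\ell_1>0$ extends to a smooth family $(v(\cdot,\ell),a(\ell),b(\ell))$, $0\leq\ell\leq\ell_1$, of regular profiles of the same type such that $\dell v=w$. Along this family, $\dell w=y$, $A_1>0$ for $\ell<\ell_1$, and
\begin{equation}\label{ode}
\dot b=-\frac{y'(b)}{w''(b)}>0,\qquad\text{and, for type (F),}\qquad \dot a=-\frac{y'(a)}{w''(a)}>0 .
\end{equation}
\end{proposition}
\begin{proof}
First, we extend the profile locally. The solution of~\eqref{w} is smooth in $(\ell,v,b)$, and $\partial_bw=-w''(b)k(\cdot-b)$. We have $w''(b)\neq0$, $k(a-b)<0<k'(a-b)$ and, for type (F), $w''(a)\neq0$. By the implicit function theorem, the equalities imposed on $w$ at the left endpoint determine $b$, and $a$ for type (F), as smooth functions of $(\ell,v(0),v'(0))$. Solve the differential equation
\[
\frac{\diff}{\diff\ell}\big(v(0),v'(0)\big)=\big(w(0),w'(0)\big).
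\]
It preserves $u(0)=\beta$ for type (C) and $v(0)=-P$ for type (D). Differentiating $\M_\ell v=\ell$ gives $\M\dell v=1-u$, so $\dell v=w$. Differentiating~\eqref{w} and the boundary conditions gives $\dell w=y$ and the formulas in~\eqref{ode}. Their signs come from Lemma~\ref{lem:shape}.

Next, $\dell u=w'$ reads $\e^{px}w'(x)=(\dot A_1+\dot rxA_1)\e^{\Delta x}+\dot A_2-\dot pxA_2$. Differentiating in $x$ at $b$, we get, at a regular profile,
\begin{equation}\label{A1}
\Delta\dot A_1+\dot r(1+\Delta b)A_1=\e^{-\Delta b}\left(\e^{pb}w''(b)+\dot pA_2\right)<0 .
\end{equation}
By~\eqref{A1} and Lemma~\ref{lem:shape}(4), the inequalities $A_1\geq0$, $w(a)\geq0$ and $w'(a)\geq0$ persist when $\ell$ decreases. So we have regular profiles on a maximal interval $(\ell_2,\ell_1]$ with $\ell_2\geq0$. It remains to prove that they converge to a regular profile as $\ell\downarrow\ell_2$, since the local step then applies at $\ell_2$.

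For type (F), $d$ stays in a compact subset of $(0,\infty)$, so $v(a(\ell),\ell)$ is bounded by~\eqref{system}. Its derivative is $u(a)\dot a\geq\dot a>0$. Hence the monotone functions $a$ and $b$ are bounded, and the profiles converge.

For type (C), $\dell v(0)=w(0)\in[0,\kappa]$. For type (D), $u(0)>0$ and $\dell u(0)=w'(0)\geq0$. In both cases $(v(0),u(0))$ converges, and so does the positive monotone function $b$. Its limit is not zero, because $u(0)-u(b)>\beta-\alpha$ for type (C) and $w(b)-w(0)=\kappa$ for type (D).

In the limit, $A_1>0$ by~\eqref{A1}, and $u(b)\leq\alpha$. Also $A_2>0$: for types (F) and (C) because $u(a)\geq1>u(b)$, and for type (D) because $A_2/p=P+\ell/q+A_1/r$. Suppose $u(b)=\alpha$ in the limit. By Lemma~\ref{lem:shape}(3),
\begin{equation}\label{ub}
\frac{\diff}{\diff\ell}u(b(\ell),\ell)=u'(b)\,\dot b
\end{equation}
is positive just above $\ell_2$. Then $u(b)>\alpha$ there, a contradiction.
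\end{proof}

\subsection{A band common to all values of \texorpdfstring{$\beta$ and $P$}{beta and P}}

For type (F), the right-hand sides in~\eqref{ode} are elementary functions of $(\ell,d)$. Their difference is therefore a scalar differential equation for $d$, which involves neither $\beta$ nor $P$. We need a solution that stays regular up to $\ell=\infty$.

\begin{proposition}\label{prop:band}
There is a smooth family $(v(\cdot,\ell),a(\ell),b(\ell))$, $\ell\geq0$, of regular profiles of type (F) such that $\dell v=w$, $A_1>0$ and~\eqref{ode} holds, and such that, as $\ell\to\infty$,
\begin{equation}\label{asym}
a(\ell)=O(1/\ell),\quad b(\ell)=\frac{\ell-\mu}{K}+O(1/\ell),\quad u(a(\ell),\ell)\to1,\quad v(a(\ell),\ell)\to\frac\mu q .
\end{equation}
\end{proposition}
\begin{proof}
For each integer $n$, Lemma~\ref{lem:width} and Proposition~\ref{prop:cont} give a family on $[0,n]$, which we translate so that $a(0)=0$. Fix $N$. Let $\mathcal K$ be the closure of the set of pairs $(\ell,d)$, $\ell\leq N+1$, whose profile is regular. It is a compact subset of $[0,N+1]\times(0,\infty)$. On $\mathcal K$ we have $A_1\geq0$ and $u(a)\geq1>\alpha\geq u(b)$, hence $A_2>0$, and Lemma~\ref{lem:shape} applies. So $w''(a)>0$ and $y'(b)>0$ on $\mathcal K$, and $u'(b)>0$ wherever $\gamma:=\alpha-u(b)$ vanishes.

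By~\eqref{ode} and~\eqref{ub}, $\dot\gamma=-su'(b)y'(b)/\gamma$. By compactness, there is $\gamma_0\in(0,1)$ such that $\dot\gamma\leq-1$ whenever $0<\gamma\leq\gamma_0$. For $n\geq N+1$, $\gamma$ stays positive on $[0,N+1]$, so $\gamma>\gamma_0$ on $[0,N]$. Thus, on $[0,N]$, all these families lie in a compact set near which the right-hand sides of~\eqref{ode} are smooth. A diagonal subsequence converges, locally in $\mathcal C^1$, to a smooth regular family on $[0,\infty)$ with $\dell v=w$. It has $A_1>0$ by~\eqref{A1}.

Now let $\ell\to\infty$, and move the origin to $a(\ell)$ at each level. Since $p/r=O(\ell^{-2})$, \eqref{bounds} gives
\begin{equation}\label{large}
pd=\xi+O(\ell^{-2}),\qquad A_1<\e^{-\xi r/p},\qquad A_2=1+O(\ell^{-2}).
\end{equation}
As $1/p=(\ell-\mu+sp)/q$, we get $d=(\ell-\mu)/K+O(1/\ell)$. Also $u(0)=1+O(\ell^{-2})$ and $u'(0)=O(1/\ell)$, so $qv(0)=\ell+(\mu-\ell)u(0)+su'(0)\to\mu$.

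To estimate $\dot a$, solve $\M w'=-u'$ with $w'(0)=w'(d)=0$:
\[
s\Delta\,w'(x)=pA_2\left(x\e^{-px}-d\e^{-pd}\frac{k(x)}{k(d)}\right)-rA_1\left(d\e^{rd}\frac{k(x)}{k(d)}-x\e^{rx}\right).
\]
The last bracket is nonnegative on $[0,d]$ by Lemma~\ref{lem:mp}(1), so $s\Delta\,w'(x)\leq pA_2x$. By~\eqref{large}, $s\Delta\,w''(0)\sim pA_2$. Multiplying~\eqref{y} by $\e^{-rx}$ and integrating,
\[
-sy'(0)=2\int_0^d\e^{-rx}w'(x)\,\diff x-s\e^{-rd}y'(d)\leq\frac{2pA_2}{s\Delta r^2}.
\]
Hence $0<\dot a=O(\ell^{-2})$. So $a$ has a finite limit, and we translate the family to make this limit zero.
\end{proof}

From now on, $(v,a,b)$ denotes this family, which we call \textit{the band}. We extend the inverse functions by $a^{-1}=0$ on $(-\infty,a(0)]$, $a^{-1}=\infty$ on $[0,\infty)$ and $b^{-1}=0$ on $(-\infty,b(0)]$. For $x\in\reals$ and $\ell\geq0$, define
\begin{equation}\label{univ}
\V(x,\ell)=v(x,\lambda)-\kappa(\lambda-\ell)^+,\qquad\text{where }\lambda=\big(\ell\vee b^{-1}(x)\big)\wedge a^{-1}(x).
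\end{equation}

\subsection{A unified solution of the subproblems}

For $x<0$, let $g(x)=v(x,a^{-1}(x))$. Since $w(a)=w'(a)=0$, Lemma~\ref{lem:shape} gives $g'(x)=u(x,a^{-1}(x))>1$ and $g''(x)=u'(x,a^{-1}(x))<0$. By~\eqref{vu} and~\eqref{asym}, $g$ increases from $-\infty$ to $\mu/q$, while $g'$ decreases from $\infty$ to $1$. So there are unique $z_d,z_c>0$ such that
\begin{equation}\label{z}
g(-z_d)=-P,\qquad g'(-z_c)=\beta .
\end{equation}
For $i\in\{d,c\}$, we call $\ell_i=a^{-1}(-z_i)$ the \textit{dividend floor}. For $\ell\geq\ell_i$, set
\[
v_i(x,\ell)=v(x-z_i,\ell),\qquad a_i(\ell)=a(\ell)+z_i,\qquad b_i(\ell)=b(\ell)+z_i .
\]
If $\ell_i>0$, then $a_i(\ell_i)=0$, and by~\eqref{z} this profile is also a regular profile of type (D) if $i=d$, and of type (C) if $i=c$. We continue it with that type down to $\ell=0$, by Proposition~\ref{prop:cont}. We write $u_i,w_i$ for the associated functions. The \textit{raise curve} and the \textit{cut curve} are
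\[
\lo_i(x)=b_i^{-1}(x),\qquad \hi_i(x)=a^{-1}(x-z_i),\qquad x\geq0,
\]
with $\lo_i=0$ on $[0,b_i(0)]$. Our candidate value function is
\begin{equation}\label{fi}
f_i(x,\ell)=v_i(x,\lambda)-\kappa(\lambda-\ell)^+,\qquad\text{where }\lambda=\big(\ell\vee\lo_i(x)\big)\wedge\hi_i(x).
\end{equation}

The strategy $\pi_i$ moves the rate to $\lambda$ at time zero, and then changes it as little as needed to keep $\lo_i(X_t)\leq\ell_t\leq\hi_i(X_t)$. Under $\pi_d$ there are no injections, and the rate is frozen once $X$ hits zero. Under $\pi_c$, injections reflect $X$ at zero.

More precisely, we alternate two phases. In a raise phase started at time $T$, $\ell_t=\ell_T\vee\max_{[T,t]}\lo_i(X)$ until $X_t\leq a_i(\ell_t)$. In a cut phase, $\ell_t=\ell_T\wedge\min_{[T,t]}\hi_i(X)$ until $X_t\geq b_i(\ell_t)$. By~\eqref{ode}, in each phase the drift is a locally Lipschitz functional of the path. The Skorokhod map is Lipschitz too, so there is a unique strong solution. The surplus is dominated by the reflected surplus without dividends, and $\lo_i$ grows linearly, so
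\begin{equation}\label{growth}
\E\Big[\sup_{t'\leq t\wedge\tau}(X_{t'}+\ell_{t'})\Big]=O(1+t).
\end{equation}
In each completed raise phase but the first, $X$ crosses a whole interval $[a_i(\ell),b_i(\ell)]$. Since the drift is locally bounded, the phases cannot accumulate. Thus the rate is continuous after time zero and of locally finite variation. Within a phase it moves only when $X$ is at a running extremum, that is, on a closed set of times of Lebesgue measure zero. Once it has reached $\ell_i$, it never goes below $\ell_i$.

Here is the verification lemma for all three problems.

\begin{lemma}\label{lem:verif}
Let $f$ be Lipschitz on $[0,\infty)^2$, with $\delx f$ locally Lipschitz in $x$, locally uniformly in $\ell$. Suppose that, almost everywhere,
\begin{equation}\label{HJB}
\M_\ell f\geq\ell,\qquad 0\leq\dell f\leq\kappa,\qquad \delx f\geq0 .
\end{equation}
If $f(0,0)\geq-P$, then $f\geq V_d$. If $\delx f\leq\beta$, then $f\geq V_c$. If both hold, then $f\geq V$.
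\end{lemma}
\begin{proof}
Let $f^\varepsilon(x,\ell)$ be the average of $f(x+\varepsilon\,\cdot,\ell+\varepsilon\,\cdot)$ against a smooth density supported in $(0,1)^2$. It is smooth, it obeys the same bounds on first derivatives, and $f^\varepsilon\geq f(0,0)$. Also $\M_\ell f^\varepsilon\geq\ell-C\varepsilon$, with $C=\sup\delx f$. For a strategy in the relevant class, It\^o's formula gives
\[
f^\varepsilon(x,\ell)+\frac{C\varepsilon}{q}\geq\E\left[\int_{[0,t\wedge\tau]}\e^{-qt'}\big(\ell_{t'}\diff t'-\beta\,\diff G_{t'}-\kappa\,\diff\ell^\uparrow_{t'}\big)+\e^{-q(t\wedge\tau)}f(0,0)\right].
\]
Let $t\to\infty$ and then $\varepsilon\to0$, recalling that $\tau=\infty$ on $\Pi_c$.
\end{proof}

\begin{theorem}\label{thm:sub}
For $i\in\{d,c\}$, the strategy $\pi_i$ is optimal in $\Pi_i$ and $V_i=f_i$. In particular,
\begin{equation}\label{shift}
V_i(x,\ell)=\V(x-z_i,\ell),\qquad x\geq0,\ \ell\geq\ell_i .
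\end{equation}
Moreover, $V_i$ is $\mathcal C^2$ in $x$ and $\mathcal C^1$ in $\ell$, it satisfies~\eqref{HJB}, and $0<\delx V_i\leq g'(-z_i)$.
\end{theorem}
\begin{proof}
We have $(w_i,w_i')=(\kappa,0)$ along the raise curve and $(w_i,w_i')=(0,0)$ along the cut curve, wherever these curves are not flat. Hence $\delx f_i=u_i(x,\lambda)$ and $\delx^2f_i=u_i'(x,\lambda)$. The derivative $\dell f_i$ equals $w_i$ between the curves, $\kappa$ where $\lambda>\ell$ and $0$ where $\lambda<\ell$. These derivatives are continuous, and $0\leq\dell f_i\leq\kappa$ by Lemma~\ref{lem:shape}(1). Since $\M_\lambda v_i(\cdot,\lambda)=\lambda$,
\begin{equation}\label{residual}
\M_\ell f_i-\ell=(\ell-\lambda)^+\big(u_i(x,\lambda)-1\big)+(\lambda-\ell)^+\big(\alpha-u_i(x,\lambda)\big).
\end{equation}
If $\lambda<\ell$, then $u_i(x,\lambda)=g'(x-z_i)>1$. If $\lambda>\ell$, then $x=b_i(\lambda)$ and $u_i(x,\lambda)<\alpha$. So $\M_\ell f_i\geq\ell$.

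Next, $u_i(\cdot,\ell)$ is positive and convex, and it is less than $1$ at $b_i(\ell)$. On the cut curve it equals $g'(x-z_i)\leq g'(-z_i)$. For $\ell<\ell_i$ we have $\dell u_i(0,\ell)=w_i'(0,\ell)\geq0$, so $u_i(0,\ell)\leq g'(-z_i)$. Therefore $0<\delx f_i\leq g'(-z_i)$. Since $f_d(0,\cdot)=-P$ and $g'(-z_c)=\beta$, Lemma~\ref{lem:verif} gives $f_i\geq V_i$.

Under $\pi_i$, the initial adjustment costs exactly $f_i(x,\lambda)-f_i(x,\ell)$. After it, \eqref{residual} vanishes along the path. The rate increases only where $\dell f_i=\kappa$ and decreases only where $\dell f_i=0$. Injections occur only where $\delx f_c=\beta$, and ruin only where $f_d=-P$. Thus
\[
f_i(x,\ell)=\E\left[\int_{[0,t\wedge\tau]}\e^{-qt'}\big(\ell_{t'}\diff t'-\beta\,\diff G_{t'}-\kappa\,\diff\ell^\uparrow_{t'}\big)+\e^{-q(t\wedge\tau)}f_i(X_{t\wedge\tau},\ell_{t\wedge\tau})\right].
\]
By~\eqref{growth}, the expected costs stay bounded as $t\to\infty$, so $\pi_i\in\Pi_i$, and the limit is $J(x,\ell;\pi_i)$.
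\end{proof}

The theorem also shows that the band is unique: for large $P$, the interval $(a_d(\ell),b_d(\ell))$ is the set where $0<\dell V_d(\cdot,\ell)<\kappa$. Here are two further consequences.

\begin{corollary}\label{cor:affine}
As $x\to\infty$, we have $\lo_i(x)=Kx+S_i+O(1/x)$, with $K$ given by~\eqref{xi} and $S_i=\mu-Kz_i$. The rate is never cut while the surplus is at least $z_i$.
\end{corollary}
\begin{proof}
This follows from~\eqref{asym} and the definition of $\hi_i$.
\end{proof}

\begin{corollary}\label{cor:concave}
The function $V_c$ is concave. Consequently, $u'(\cdot,\ell)\leq0$ on $[a(\ell),b(\ell)]$ for all $\ell\geq0$.
\end{corollary}
\begin{proof}
The dynamics are linear, the constraint $X^\pi\geq0$ is convex, and the cost of raises is a convex function of the rate process. So $V_c$ is concave. For the second statement, use~\eqref{shift} with $\beta$ so large that $\ell_c=0$.
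\end{proof}

\section{Solution to the main optimization problem}\label{sec:main}

In this section, we first identify the critical values of the parameters. We then build a candidate for the range in which neither $V_d$ nor $V_c$ satisfies both conditions of Lemma~\ref{lem:verif}, and we conclude in Section~\ref{subsec:final}.

\subsection{Critical values}

Define
\begin{equation}\label{crit}
\beta^*=g'(-z_d),\qquad P^*=-g(-z_c),\qquad P^{**}=-V_c(0,0),\qquad \beta_0=g'(a(0)).
\end{equation}
The values $P^*$ and $P^{**}$ depend on $\beta$ but not on $P$, and they may be negative.

\begin{proposition}\label{prop:crit}
The inequalities $P\leq P^*$, $\beta\geq\beta^*$ and $z_d\leq z_c$ are equivalent. If $\beta\geq\beta_0$, then $P^*=P^{**}$. If $\beta<\beta_0$, then $P^*<P^{**}$, and for each $P\in(P^*,P^{**})$ there is a unique $\ell^*\in(0,\ell_c)$ with $V_c(0,\ell^*)=-P$.
\end{proposition}
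\begin{proof}
The equivalences hold because $g$ increases and $g'$ decreases. Next, $\ell_c=0$ if and only if $\beta\geq\beta_0$, and $V_c(0,\ell_c)=-P^*$. If $\ell_c>0$, then $w_c(0,\ell_c)=0$, and $\dell w_c(0,\ell)<0$ for $\ell<\ell_c$ by Lemma~\ref{lem:shape}(4). So $w_c(0,\ell)>0$ for $\ell<\ell_c$, and $V_c(0,\cdot)$ is strictly increasing on $[0,\ell_c]$.
\end{proof}

\subsection{The intermediate regime}

Assume that $P^*<P<P^{**}$, and put $b^*=b_c(\ell^*)$. Below the level $\ell^*$, ruin is preferable to following $\pi_c$ from zero. We cannot simply continue with profiles of type (D), because $w_c(0,\ell^*)>0$. The next lemma bridges this gap with a piece along which the right endpoint moves in the opposite direction.

\begin{lemma}\label{lem:fold}
There are $\bar\ell\in[0,\ell^*)$ and a continuous family $(v_m(\cdot,\ell),b_m(\ell))$, $0\leq\ell\leq\ell^*$, equal to $(v_c(\cdot,\ell^*),b^*)$ at $\ell^*$, with $\M_\ell v_m=\ell$ and $v_m(0,\ell)=-P$, such that:
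\begin{enumerate}
\item on $[\bar\ell,\ell^*]$, $b_m$ is strictly decreasing, and $v_m(\cdot,\ell)$ has the same value and slope as $V_c(\cdot,\ell)$ at $b_m(\ell)$;
\item if $\bar\ell>0$, then on $[0,\bar\ell]$ it is a family of regular profiles of type (D), as in Proposition~\ref{prop:cont};
\item for $\ell<\ell^*$ and $0\leq x\leq b_m(\ell)$, we have $0<\delx v_m\leq\beta$ and $0\leq\dell v_m\leq\kappa$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\Psi=V_c(\cdot,0)$, so that $V_c(x,\ell)=\Psi(x)+\kappa\ell$ for $\ell\leq\lo_c(x)$. For $t\geq b^*$, let $v^{t,\ell}$ solve $\M_\ell v^{t,\ell}=\ell$ with value $\Psi(t)+\kappa\ell$ and slope $\Psi'(t)$ at $t$. Then $w^{t,\ell}:=\dell v^{t,\ell}$ is the solution of~\eqref{w} associated with $v^{t,\ell}$ and the endpoint $t$. By~\eqref{residual},
\[
R(t,\ell):=(v^{t,\ell})''(t)-\Psi''(t)=\frac1s\big(\lo_c(t)-\ell\big)\big(\alpha-\Psi'(t)\big),
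\qquad \partial_tv^{t,\ell}=-R(t,\ell)\,k(\cdot-t).
\]
The function $N(t,\ell)=v^{t,\ell}(0)+P$ is $\mathcal C^1$, and $\partial_tN$ has the sign of $\lo_c(t)-\ell$. At $(b^*,\ell^*)$ we have $N=0$, $\partial_tN=0$ and $\dell N=w_c(0,\ell^*)>0$. So $N=0$ defines a curve $\ell=\psi(t)$ with zero slope at $b^*$. As $\lo_c$ has a positive slope there, $\psi<\lo_c$ just after $b^*$. It follows that $\psi$ continues, and is strictly decreasing, as long as $\psi>0$ and $\dell N>0$.

This stops at a finite $\bar b$. Indeed, $\Psi$ is concave by Corollary~\ref{cor:concave}, so $\partial_tN$ is bounded below by a positive constant on $[b^*+1,\infty)\times[0,\ell^*]$. Put $\bar\ell=\psi(\bar b-)$. Then either $\bar\ell=0$ or $w^{\bar b,\bar\ell}(0)=0$. On $[\bar\ell,\ell^*]$, set $b_m=\psi^{-1}$ and $v_m(\cdot,\ell)=v^{b_m(\ell),\ell}$. This gives (1).

Fix $\ell\in[\bar\ell,\ell^*)$, and write $t=b_m(\ell)$ and $u_m=\delx v_m(\cdot,\ell)$. Lemma~\ref{lem:mp}(2), applied to $v_m-V_c$, gives
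\begin{equation}\label{um}
u_m\leq\delx V_c(\cdot,\ell)\leq\beta\quad\text{on }[0,t].
\end{equation}
Let $A_1,A_2$ be the coefficients of $u_m$ in~\eqref{vu}. Since $R\geq0$ and $p$ is decreasing,
\[
\Delta A_1\e^{rt}=u_m'(t)+p(\ell)u_m(t)\geq\Psi''(t)+p(\lo_c(t))\Psi'(t)>0 .
\]
The last inequality holds because the first coefficient of $u_c$ at level $\lo_c(t)$ is positive. Then $v_m(0,\ell)=-P$ gives $A_2>0$. So $u_m$ is positive and convex, and $u_m(t)=\Psi'(t)<\alpha$.

The derivative $W=\dell v_m(\cdot,\ell)$ is $w^{t,\ell}$ plus a multiple of $k(\cdot-t)$, and it vanishes at zero. Hence
\[
W=w^{t,\ell}-w^{t,\ell}(0)\frac{k(\cdot-t)}{k(-t)},\qquad \M W=1-u_m,\qquad W(t)=\kappa,\qquad W'(t)\geq0 .
\]
We have $\M(\kappa-W)=u_m-\alpha$. By convexity, there is $x_1\in[0,t)$ such that this is nonnegative on $(0,x_1)$ and negative on $(x_1,t)$. Lemma~\ref{lem:mp}(2) on $[x_1,t]$, followed by Lemma~\ref{lem:mp}(1) on $[0,x_1]$, gives $W\leq\kappa$.

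For the lower bound, let $W_c=\dell V_c(\cdot,\ell)$. It equals $w_c$ up to $b_c(\ell)<t$ and $\kappa$ afterwards, so it is $\mathcal C^1$, nonnegative and nondecreasing. Since $\delx V_c<\alpha$ beyond $b_c(\ell)$, \eqref{um} gives $\M W_c\leq1-\delx V_c\leq\M W$ on $[0,t]$. Lemma~\ref{lem:mp}(1), applied to $W-W_c+W_c(0)$, gives $W\geq W_c-W_c(0)\geq0$. This proves (3) on $[\bar\ell,\ell^*)$.

If $\bar\ell>0$, then $W=w^{\bar b,\bar\ell}$ at this level, and $W\geq0$ gives $W'(0)\geq0$. So we have a regular profile of type (D), which we continue by Proposition~\ref{prop:cont}. Along the continuation, $u(0,\ell)$ is nondecreasing in $\ell$, hence at most $\beta$. Lemma~\ref{lem:shape}(1) then gives (3) on $[0,\bar\ell]$.
\end{proof}

For $\ell<\ell^*$, define the \textit{milestone} $m(\ell)=b_m(\ell\vee\bar\ell)$. For $x<m(\ell)$, let $\lambda_m(x,\ell)=\ell$ if $x\leq b_m(\ell)$, and otherwise let $\lambda_m(x,\ell)$ be the solution of $b_m(\lambda)=x$ in $(\ell,\bar\ell)$. Set
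\begin{equation}\label{fm}
f_m(x,\ell)=
\begin{cases}
v_m(x,\lambda_m)-\kappa(\lambda_m-\ell), & \ell<\ell^*\text{ and }x<m(\ell),\\
V_c(x,\ell), & \text{otherwise.}
\end{cases}
\end{equation}
The \textit{milestone strategy} $\pi_m$ is $\pi_c$ if $\ell\geq\ell^*$. If $\ell<\ell^*$, it makes no injection and pays at the rate $\lambda_m(\max_{[0,t]}X,\ell)$ until $T=\inf\{t\geq0\mid X_t\geq m(\ell)\}$. If $T$ comes before ruin, it follows $\pi_c$ from then on. In particular, at time $T$ the rate jumps over $\ell^*$, to $\lo_c(X_T)$.

\subsection{The trichotomy}\label{subsec:final}

We can now state and prove the main theorem.

\begin{theorem}\label{thm:main}
Let $\mu,\sigma,q>0$, $\beta>1$, $P\geq0$ and $0<\kappa<1/q$. With the critical values in~\eqref{crit}, the main optimization problem is solved as follows:
\begin{itemize}
\item if $P\leq P^*$, or equivalently $\beta\geq\beta^*$, then $\pi_d$ is optimal and $V=V_d$;
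\item if $P\geq P^{**}$, then $\pi_c$ is optimal and $V=V_c$;
\item if $P^*<P<P^{**}$, then $\pi_m$ is optimal and $V=f_m$. In this case the dichotomy fails:
\[
V(x,\ell)>\max\{V_d(x,\ell),V_c(x,\ell)\},\qquad 0<x<b^*,\quad 0\leq\ell<\ell^* .
\]
\end{itemize}
In all cases, $V(x,\ell)=\V(x-\min\{z_d,z_c\},\ell)$ for $x\geq0$ and $\ell\geq\max\{\ell_d,\ell_c\}$.
\end{theorem}
\begin{proof}
In the first case, $V_d(0,0)=-P$ and $\delx V_d\leq\beta^*\leq\beta$ by Theorem~\ref{thm:sub}. In the second case, $V_c(0,0)\geq-P$ and $\delx V_c\leq\beta$. Lemma~\ref{lem:verif} settles both.

In the third case, Lemma~\ref{lem:fold} shows that the two formulas in~\eqref{fm} agree along $\ell=\ell^*$, and that they agree with their first $x$-derivatives along $x=m(\ell)$. Where the second formula applies, the inequalities~\eqref{HJB} and $\delx f_m\leq\beta$ hold by Theorem~\ref{thm:sub}. Where the first applies, the computation leading to~\eqref{residual} gives $\delx^jf_m=\delx^jv_m(x,\lambda_m)$ for $j=1,2$, and
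\[
\M_\ell f_m-\ell=(\lambda_m-\ell)\big(\alpha-\delx v_m(x,\lambda_m)\big)\geq0 .
\]
The bounds on the first derivatives come from Lemma~\ref{lem:fold}(3). As $f_m(0,0)=-P$, Lemma~\ref{lem:verif} gives $f_m\geq V$.

If $\ell\geq\ell^*$ or $x\geq m(\ell)$, then $\pi_m=\pi_c$ attains $f_m$. Otherwise, apply It\^o's formula to $v_m$ up to $T\wedge\tau$, as in Theorem~\ref{thm:sub}. The rate increases only where $\dell v_m=\kappa$. The terminal value is $-P$ at ruin, and it is $V_c(X_T,\ell_{T-})$ at time $T$, which is what $\pi_c$ then earns. Hence $J(\cdot\,;\pi_m)=f_m=V$.

Now let $0<x<b^*$ and $\ell<\ell^*$. Under $\pi_c$, with positive probability the surplus hits zero before $b^*$. The rate is then below $\ell^*$, so the continuation value is less than $-P$, and accepting ruin is strictly better. Thus $V>V_c$. Under $\pi_d$, with positive probability the rate reaches $[\ell_c,\infty)$ before ruin. Since $z_c<z_d$, we have $\ell_c\geq\ell_d$, and~\eqref{shift} gives $V_c>V_d$ at that moment. Switching to $\pi_c$ is then strictly better, so $V>V_d$.

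The last statement follows from~\eqref{shift} and Proposition~\ref{prop:crit}.
\end{proof}

The third case is not created by the penalty.

\begin{corollary}
Let $P=0$ and $\mu,\sigma,q>0$. If $\kappa$ is close enough to $1/q$, then the dichotomy fails for all $\beta$ close enough to $1$.
\end{corollary}
\begin{proof}
Take $\pi\in\Pi_c$ started from $(0,0)$, and let $\mathsf L$ and $\mathsf G$ be its expected discounted dividends and injections. Its raises cost at least $q\kappa\mathsf L$. Since $X^\pi\geq0$, we have $\mathsf L\leq\mu/q+\mathsf G$. Also $G^\pi$ dominates the Skorokhod regulator of $\mu t+\sigma B_t$, so $\mathsf G\geq1/p(0)$. Thus, for every $\beta>1$,
\[
J(0,0;\pi)\leq\alpha\mathsf L-\beta\mathsf G\leq\frac{\alpha\mu}{q}-\frac{q\kappa}{p(0)} .
\]
The right-hand side is negative for $\kappa$ close to $1/q$, and then $P^{**}>0$. On the other hand, $P^*\to-\mu/q<0$ as $\beta\downarrow1$.
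\end{proof}

\section{Sensitivity analysis and discussion}\label{sec:sens}

\subsection{Sensitivity of the value function with respect to \texorpdfstring{$\kappa$}{kappa}}

We measure the price of stability against the singular problem. For $\eta\in(0,1]$, let $H_\eta$ be the value function when cumulative dividends may be any nondecreasing process that does not overdraw the surplus, there is no adjustment cost, and shareholders receive a fraction $\eta$ of each dividend.

Let $\varphi$ solve $\M_0\varphi=0$ with $\varphi'(0)=1$ and $\varphi''(0)=0$. Let $b_\eta$ be the smallest $b>0$ such that $\eta\varphi(-b)=-P$ or $\eta\varphi'(-b)=\beta$. The classical solution, see \cite{SLG84} and \cite{LZ08}, is
\begin{equation}\label{H}
H_\eta(x)=\eta\varphi(x-b_\eta),\qquad 0\leq x\leq b_\eta .
\end{equation}
The usual verification covers $P>0$ as well: extended linearly, this function is $\mathcal C^2$ and satisfies $\M_0H_\eta\geq0$, $\eta\leq H_\eta'\leq\beta$ and $H_\eta\geq-P$.

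\begin{theorem}\label{thm:tax}
Let $\eta=\min_{x\in\reals}u(x,0)$, which depends on neither $\beta$ nor $P$, and let $z=\min\{z_d,z_c\}$.
\begin{enumerate}
\item For every $\kappa$, we have $q\kappa<1-\eta\leq1-\e^{-\xi}$.
\item There is an absolute constant $c_*\in[\sqrt{2/3},\sqrt2]$ such that $1-\eta\sim c_*\sqrt{q\kappa}$ as $\kappa\downarrow0$.
\item For fixed $\beta,P$ and small enough $\kappa$, both dividend floors are zero, the dichotomy holds, and
\[
V(x,0)=H_\eta(x),\qquad 0\leq x\leq z+b(0).
\]
The level $z+b(0)$, at which dividends start, equals $b_\eta-O(\kappa^{1/4})$.
\end{enumerate}
\end{theorem}
\begin{proof}
Since $A_1,A_2>0$, the function $u(\cdot,\ell)$ has a unique minimizer $x_0(\ell)$, and $x_0\geq b$ by Corollary~\ref{cor:concave}. Let $\eta(\ell)$ be the minimum. Clearly $\eta(\ell)\leq u(b)<\alpha$. Lemma~\ref{lem:mp}(3), applied to $-w'$ on $[b,x_0]$, gives
\[
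-\dot\eta=-w'(x_0)\geq\frac{\alpha-u(b)}{s}\,k(x_0-b)\geq0 .
\]
By~\eqref{ub}, $\alpha-u(b)$ is nondecreasing in $\ell$. As $\eta(\ell)>0$ and $k(1)\to\infty$, we must have $x_0-b\leq1$ along a sequence $\ell\to\infty$. Along it, with the origin at $a(\ell)$, \eqref{large} gives $\eta(\ell)\geq A_2\e^{-p(d+1)}\to\e^{-\xi}$. Since $\eta(\cdot)$ is nonincreasing,
\begin{equation}\label{lower}
u(x,\ell)\geq\e^{-\xi}\qquad\text{for all }x\in\reals,\ \ell\geq0 .
\end{equation}
This proves (1).

Put $\varepsilon=\sqrt{q\kappa}$ and $\delta=\sqrt{s\varepsilon/q}$. By Lemma~\ref{lem:limit}, there is an absolute constant $D_*\in(0,24^{1/4}]$ such that the convex functions $t\mapsto(u(a(0)+\delta t,0)-1)/\varepsilon$ converge, locally uniformly with their derivatives, to
\begin{equation}\label{parabola}
\frac12\Big(t-\frac{D_*}2\Big)^2-\frac{12}{D_*^3}\Big(t-\frac{D_*}2\Big)-\frac{D_*^2}{24}.
\end{equation}
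So their minima and minimizers converge. This gives $x_0(0)-a(0)=O(\delta)$ and (2), with
\[
c_*=\frac{72}{D_*^6}+\frac{D_*^2}{24}.
\]
Here $c_*\geq\sqrt{2/3}$ because $D_*^4\leq24$, and $c_*\leq\sqrt2$ by (1), since $\xi\sim\sqrt2\,\varepsilon$.

The same convergence gives $u(a(0),0)\to1$ and $u'(a(0),0)\to0$. Hence $g'(a(0))\to1<\beta$ and $g(a(0))\to\mu/q>-P$. So for small $\kappa$ we have $\ell_d=\ell_c=0$, $P^*=P^{**}$ and $V=\V(\cdot-z,\cdot)$. Now $v(x,0)=\eta\varphi(x-x_0(0))$, and $g=v(\cdot,0)$ to the left of $a(0)$. Comparing~\eqref{z} with the definition of $b_\eta$, we get $b_\eta=z+x_0(0)$, and (3) follows from~\eqref{H}.
\end{proof}

Thus, for a firm that has not started paying dividends, a small adjustment cost has exactly the effect of a dividend tax at rate $1-\eta$. A rate raised once and kept forever would bear the tax $q\kappa$. Having to follow a Brownian surplus turns this into a tax of order $\sqrt{q\kappa}$, whose leading term involves neither $\mu$ nor $\sigma$.

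\subsection{Comparison with the affine-bound problem}

In \cite{MFRS26}, the subproblem with the lower threshold is the optimal one. The last statement of Theorem~\ref{thm:main} is the two-dimensional form of this fact: above the floors, the subproblems are translates of each other, and the band closer to zero wins.

An affine function of the surplus appears in both problems, but with different roles. There it is an upper bound chosen in advance. Here, by Corollary~\ref{cor:affine}, it approximates the rate to which a wealthy firm raises its dividend when the surplus reaches a new peak. That rate is then maintained at least until the surplus falls below $z_i$. The slope $K$ depends only on $q$ and $\kappa$, and $K\sim\sqrt{q/(2\kappa)}$ as $\kappa\downarrow0$.

Finally, the dichotomy can fail here because the firm does not start afresh at zero: it keeps its dividend rate, whose cost is already sunk. A firm with a high rate may then be worth rescuing when the same firm with a low rate is not.

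For costly cuts, our results use the convention and the restrictions in Remark~\ref{rem:cuts}. If the fall of the rate at ruin were free, a firm could prefer ruin to a cut. That variant, which has the ratcheting problem as a limiting case, is not treated here.

\appendix

\section{The band for small adjustment costs}

Let $\varepsilon=\sqrt{q\kappa}$, $\delta=\sqrt{s\varepsilon/q}$ and $\nu=\mu\delta/s$. At the level $\ell=s\theta/\delta$, set
\[
D=D_\kappa(\theta)=\frac{b-a}{\delta},\qquad \hat w(t)=\frac{w(a+\delta t)}{\kappa},\qquad \hat u(t)=\frac{u(a+\delta t)-1}{\varepsilon}.
\]
The proof below uses~\eqref{lower}, which was obtained without the following lemma.

\begin{lemma}\label{lem:limit}
As $\kappa\downarrow0$, $D_\kappa(0)$ converges to an absolute constant $D_*\in(0,24^{1/4}]$. At $\theta=0$, $\hat u$ converges to~\eqref{parabola}, locally uniformly with its derivatives.
\end{lemma}
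\begin{proof}
With $\widehat\M=\varepsilon+(\theta-\nu)\partial_t-\partial_t^2$, we have $\hat u=-\widehat\M\hat w$ and
\begin{equation}\label{bvp}
\widehat\M^2\hat w=1,\qquad \hat w(0)=\hat w'(0)=\hat w'(D)=0,\qquad \hat w(D)=1 .
\end{equation}
For $\varepsilon\geq0$ the characteristic roots are real, so a nonzero solution of $\widehat\M^2f=0$ has at most three zeros, counted with multiplicity. Hence~\eqref{bvp} has a unique solution, which is smooth in $(\theta,D,\varepsilon,\nu)$ for $D>0$. Let $\hat y$ solve $\widehat\M\hat y=-2\hat w'$ with $\hat y(0)=\hat y(D)=0$. By~\eqref{ode},
\begin{equation}\label{F}
\frac{\diff D_\kappa}{\diff\theta}=F(\theta,D_\kappa;\varepsilon,\nu),\qquad\text{where}\quad F=\frac{\hat y'(0)}{\hat w''(0)}-\frac{\hat y'(D)}{\hat w''(D)} .
\end{equation}

\textit{Compactness.} Let $\theta\in[0,\Theta]$. Integrate~\eqref{bvp} against $\chi(t/D)$, where $\chi$ is a smooth density supported in $(0,1)$. Since $0\leq\hat w\leq1$, we get $1\leq C(\varepsilon+(\Theta+\nu)/D+D^{-2})^2$. So $D_\kappa$ is bounded above for small $\kappa$. If $D\to0$, then $\hat w(Dt)\to3t^2-2t^3$ in $\mathcal C^2$, so $\hat u(D)=\hat w''(D)-\varepsilon\to-\infty$. But $\hat u\geq-\xi/\varepsilon\to-\sqrt2$ by~\eqref{lower}. So $D_\kappa$ is also bounded away from zero.

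By Corollary~\ref{cor:concave} and the convexity of $u$, at any limit point $(\theta,D)$ of the graphs of $D_\kappa$, the solution of~\eqref{bvp} with $\varepsilon=\nu=0$ satisfies
\begin{equation}\label{constraints}
\hat u'\leq0\leq\hat u''\ \text{ on }[0,D],\qquad D\geq\sqrt2\,\theta .
\end{equation}
The last inequality comes from $pd>\xi$, because $p\delta\sim\varepsilon/\theta$ for $\theta>0$. At such a point, $\widehat\M\hat w'=-\hat u'\geq0$ and $\hat w'\not\equiv0$, so Hopf's lemma gives $\hat w''(0)>0>\hat w''(D)$. Hence $F$ is smooth near the compact set of limit points. By the Arzel\`a-Ascoli theorem, every sequence $\kappa\downarrow0$ has a subsequence along which $D_\kappa$ converges, locally uniformly on $[0,\infty)$, to a solution of
\begin{equation}\label{limit}
\frac{\diff D}{\diff\theta}=F(\theta,D;0,0)
\end{equation}
that satisfies~\eqref{constraints}. Neither~\eqref{constraints} nor~\eqref{limit} contains a parameter.

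\textit{Uniqueness.} Take $\varepsilon=\nu=0$ and $\theta$ large. From $\hat u''-\theta\hat u'=1$ we get $\hat u'=-1/\theta+E\e^{\theta(t-D)}$, and~\eqref{constraints} gives $0\leq E\leq1/\theta$. Then
\[
\hat w'(t)=\frac{t}{\theta^2}+\frac E\theta(t-D)\e^{\theta(t-D)}+C_1+C_2\e^{\theta(t-D)} .
\]
The constants $E,C_1,C_2$ are determined by $\hat w'(0)=\hat w'(D)=0$ and $\int_0^D\hat w'=1$. They are rational functions of $\theta$, $D$ and $\e^{-\theta D}$. Write $\simeq$ for equality up to an error that is $O(\e^{-\theta^2})$, together with its $D$-derivative, uniformly in $D\geq\sqrt2\,\theta$. Dropping the terms that contain $\e^{-\theta D}$, we find
\[
C_1\simeq0,\qquad C_2\simeq-\frac D{\theta^2},\qquad E\simeq\frac{\theta D^2}2-D-\theta^3,
\]
\[
\hat w''(0)\simeq\frac1{\theta^2},\qquad -\hat w''(D)\simeq\Gamma:=\theta^2+\frac{2D}\theta-\frac{D^2}2-\frac1{\theta^2}.
\]
So $0\leq E\leq1/\theta$ confines $D$ to a strip
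\begin{equation}\label{strip}
D=\sqrt2\,\theta+\theta^{-1}+O(\theta^{-3}),
\end{equation}
on which $\Gamma\to\sqrt2$. Integrating $\hat y''-\theta\hat y'=2\hat w'$ against $1$ and against $\e^{-\theta t}$ gives $\hat y'(D)=2+\hat y'(0)$ and $\hat y'(0)\simeq-2\theta^{-4}$. Therefore, on the strip, up to an error that is exponentially small with its $D$-derivative,
\[
F(\theta,D;0,0)=\frac{2-2\theta^{-4}}{\Gamma}-\frac2{\theta^2}.
\]
Since $\partial_D\Gamma=2/\theta-D$, we get $\partial_DF\sim\sqrt2\,\theta>0$ there.

Consider two solutions of~\eqref{limit} satisfying~\eqref{constraints}. For large $\theta$, the distance between them is nondecreasing, and it tends to zero by~\eqref{strip}. So they agree for large $\theta$, and then everywhere, because $F$ is smooth near their graphs. Hence $D_\kappa(0)$ converges to the value $D_*$ at zero of this unique solution.

Finally, for $\theta=\varepsilon=\nu=0$, the solution of~\eqref{bvp} is
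\[
\hat w(t)=3(t/D_*)^2-2(t/D_*)^3+t^2(D_*-t)^2/24 ,
\]
and $\hat u=\hat w''$ is~\eqref{parabola}. The inequality $\hat u'(D_*)\leq0$ reads $D_*^4\leq24$.
\end{proof}

\end{document}
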